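# Linear Separation of Sparse Data for the Price of $\rho^{-3/8}$ Perceptron Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding a linear classifier for a data matrix $A$ with margin $\rho$, or an $\epsilon$-infeasibility certificate when no classifier exists. The Mirror Prox method of Yu, Kılınç-Karzan and Carbonell finds a classifier in $\tilde O(N/\rho)$ arithmetic operations, where $N$ is the number of nonzero entries of $A$. Recent work lowered the leading term to $\tilde O(N\rho^{-2/3})$ and showed that the exponent $2/3$ is optimal for the number of matrix-vector products. We give a Las Vegas algorithm, with access to individual entries, whose expected cost is
$$\tilde O(N\rho^{-3/8})+s\,(\rho^{-1}\log N)^{O(1)},$$
where $s$ is the largest number of nonzeros in one example. The same bound, with $\epsilon$ in place of $\rho$, holds for infeasibility certificates and for $\epsilon$-saddle points. No assumption is made on the sparsity pattern.

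## 1. Introduction

Let the columns $A_1,\dots,A_n$ of $A\in\mathbb R^{m\times n}$ be training examples, multiplied by their labels and scaled to unit Euclidean norm. A linear classifier is a solution of the *Linear Dual Feasibility Problem* (LDFP)
$$A^Ty>0. \tag{1}$$
When (1) has no solution, one asks for an $\epsilon$-solution of the *Linear Alternative Problem* (LAP):
$$\|Ax\|_2\le\epsilon,\qquad \mathbf 1^Tx=1,\qquad x\ge0. \tag{2}$$
The difficulty of (1) is measured by the margin $\rho(A)=\max_{\|y\|_2=1}\min_jA_j^Ty$.

Yu et al. (2014, Theorem 3) treat both problems through one saddle point problem. Their algorithm solves (1) in $O(\sqrt{\log n}/\rho(A))$ iterations, or (2) in $O(\sqrt{\log n}/\epsilon)$ iterations. An iteration costs $O(N)$ arithmetic operations (a.o.), where $N=\mathrm{nnz}(A)$. Karmarkar et al. (2026a,b) reduced the exponent from $1$ to $2/3$. Further progress cannot come from counting products with $A$ alone, because there are matching lower bounds in that model.

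We reduce the exponent in the leading term of the running time to $3/8$ (Theorem 2). Our algorithm optimizes over a small working set of examples and averages the resulting classifiers. Averaging tolerates occasional violations of moderate size, so only the badly violated examples must be found at once. The main contribution is a data structure that finds them without recomputing $A^Ty$. It builds a dictionary of directions that anticipates the next moves of the classifier. Each move then splits into three parts. One is harmless, one is estimated by sampling features, and one is estimated from a sparse sample of the products between examples and dictionary directions.

The result has limits. The algorithm is randomized, and it uses more memory than Mirror Prox. The polynomial in the additive term has large degree, so the gain concerns large data sets, in which $N/s$ exceeds a fixed power of $\log N/\rho(A)$. We do not claim that $3/8$ is optimal.

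## 2. Related Work

Table 1 lists running times for accuracy $\epsilon$. For LDFP, take $\epsilon=\rho(A)/2$.

| Method | a.o., up to logarithmic factors |
|---|---|
| Perceptron (Novikoff, 1962) | $N\epsilon^{-2}$ |
| Smoothing, Mirror Prox (Soheili & Peña, 2012; Yu et al., 2014) | $N\epsilon^{-1}$ |
| Sublinear perceptron (Clarkson et al., 2012) | $(m+n)\epsilon^{-2}$ |
| Variance reduction (Carmon et al., 2019) | $N+\sqrt{N(m+n)}\,\epsilon^{-1}$ |
| Ball acceleration (Carmon et al., 2024) | $mn+nm^{2/3}\epsilon^{-2/3}+m\epsilon^{-2}$ |
| Karmarkar et al. (2026b) | $N\epsilon^{-2/3}+\epsilon^{-2}$ |
| **This paper** | $N\epsilon^{-3/8}+s\,\epsilon^{-O(1)}$ |

*Table 1. Running times of algorithms for linear separation.*

One group of methods uses $A$ only through matrix-vector products. Karmarkar et al. (2026a) show that $\tilde O(\epsilon^{-2/3})$ products suffice. Kornowski & Shamir (2025) prove a matching deterministic lower bound, and a preprint of Wu & Fang (2026) gives a randomized one for saddle points. These bounds do not apply to algorithms that read entries.

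A second group samples entries or exploits low dimension. Besides the methods in Table 1, it includes interior point methods for linear programs, with leading terms $N\sqrt m$ (Lee & Sidford, 2015) and $mn$ (van den Brand et al., 2020). It also includes coordinate methods that benefit when both rows and columns are sparse (Carmon et al., 2020). These can be faster than our algorithm on dense, low-dimensional or doubly sparse data. For general sparse data with many features, the best published leading term that we know is $N\epsilon^{-2/3}$.

Several of our ingredients are adapted from earlier work.

- Sampling constraints and doubling the weights of violators is due to Clarkson (1995). Removing large violations before averaging is the width reduction of Christiano et al. (2011).
- Sampling features by squared magnitude comes from Clarkson et al. (2012). Entry sampling for matrix games appears in Carmon et al. (2020).
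- Maintaining a matrix-vector product on dyadic scales follows van den Brand et al. (2020) and Carmon et al. (2024).
- Our dictionary draws on Lewis weights (Cohen & Peng, 2015), volumetric spanners (Hazan & Karnin, 2016), and the search for sparse vectors by one convex program per coordinate (Spielman et al., 2012).

## 3. Notation and Preliminaries

Let $\mathcal B_m$ be the Euclidean unit ball and $\Delta_n$ the simplex. Following Yu et al. (2014), consider
$$\max_{y\in\mathcal B_m}\min_{x\in\Delta_n}y^TAx.$$
Put $\underline\phi(y)=\min_jA_j^Ty$ and $\epsilon_{\rm sad}(x,y)=\|Ax\|_2-\underline\phi(y)$. Every $x\in\Delta_n$ satisfies $\|Ax\|_2\ge\rho(A)$.

We delete zero rows, so $m,n\le N$, and we assume $N\ge3$. Let $s=\max_j\mathrm{nnz}(A_j)$ and $w_j=\mathrm{nnz}(A_j)/N$. Let $W$ be diagonal, with $NW_{ii}$ equal to the number of nonzeros in row $i$. Thus $\sum_jw_j=\operatorname{tr}W=1$. We write $\mathbb E_w$ for the mean over $j\sim w$, and $\mathbb E_J$ for the mean over a list $J$ of indices. Unmarked norms are Euclidean, and $\|h\|_M^2=h^TMh$.

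We count real arithmetic operations, including square roots, logarithms and random draws. The symbol $\tilde O$ hides powers of $\log(N/\epsilon)$, and $P$ denotes any quantity of the form $(\epsilon^{-1}\log N)^{O(1)}$. *With high probability* (w.h.p.) means with failure probability at most $(N/\epsilon)^{-c}$, for a constant $c$ as large as we wish.

**Fact 1.** *Let $\psi:[-1,1]^k\to[0,\Gamma]$ be $\Gamma$-Lipschitz, and let $J$ consist of $q$ independent draws from a distribution on the columns. With probability $1-\beta$, for all $z_1,\dots,z_k\in\mathcal B_m$, the expectation of $\psi(A_j^Tz_1,\dots,A_j^Tz_k)$ exceeds its mean over $J$ by at most $O\big(\Gamma(k+\sqrt{\ln(1/\beta)})/\sqrt q\big)$.*

This is the Rademacher bound of Bartlett & Mendelson (2002), combined with the vector contraction inequality of Maurer (2016).

**Fact 2** (Indyk, 2006). *Fix a vector $f$, $p\in\{1,2\}$ and $\kappa\in(0,1]$. The inner products of $f$ with $O(\kappa^{-2}\log(1/\beta))$ independent Cauchy ($p=1$) or Gaussian ($p=2$) vectors give a number in $[\|f\|_p^p,(1+\kappa)\|f\|_p^p]$ with probability $1-\beta$.*

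Consequently, once a few random combinations of the columns of a matrix $G$ are stored, $\|G^TA_j\|_p$ can be estimated in $\tilde O(\kappa^{-2}\mathrm{nnz}(A_j))$ a.o.

## 4. General Sampling Framework

Fix $\gamma\in[0,1]$ and $\epsilon\in(0,1/2]$. We construct a test that returns
$$\text{either } y\in\mathcal B_m \text{ with } \underline\phi(y)\ge\gamma-\epsilon,\quad\text{or } x\in\Delta_n \text{ with } \|Ax\|\le\gamma+\epsilon. \tag{3}$$
Let $\tau_{\max}$ be the power of two in $[4/\epsilon,8/\epsilon)$, and set
$$\Lambda=32(1+\ln\tfrac1\epsilon),\qquad B=\lceil2(2+\log_2(en))(1+\log_2\tau_{\max})\rceil,$$
$$R=B\tau_{\max},\qquad t_{\max}=R+\lceil17\Lambda^2/\epsilon^2\rceil,\qquad\delta=1/t_{\max}.$$
The test runs in *phases* of $R$ *rounds* and has the following components.

- *Sample and working set.* The list $J$ consists of $q=P$ independent draws from $w$, with $q$ fixed in Section 8. Repeated draws count as distinct elements. The working set $S\supseteq J$ only grows. It defines $K(S)=\{v\in\mathcal B_m:A_j^Tv\ge\gamma\text{ for } j\in S\}$.

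- *Slacks and tolerances.* Let $r_j(v)=A_j^Tv-\gamma+\epsilon$. Each column has a tolerance $\sigma_j$, fixed during a phase. Put $b_j=A_j/\sigma_j$ and $U_j(v)=r_j(v)/\sigma_j$.

- *Local distance.* For $U>0$ let $\chi_U(z)=z^2/(U+|z|)$, which is even and convex in $z$. For $v\in K(S)$ let
$$\mathcal D_v(h)=\|h\|^2+\mathbb E_J\,\chi_{U_j(v)}(b_j^Th).$$

- *Master problem.* It returns either $x\in\Delta_n$ with $\|Ax\|\le\gamma+\epsilon$, or $v\in K(S)$ such that $\nabla\omega(v)^T(v'-v)\ge-\delta$ for all $v'\in K(S)$. Here
$$\omega(v)=\tfrac12\|v\|^2+\mathbb E_J\big[-\ln r_j(v)+\Lambda^{-1}U_j(v)\ln r_j(v)\big].$$

- *Tracker.* It keeps a *width* $\tau_j\in\{1,2,4,\dots,\tau_{\max}\}$ for each column, initially $1$. On receiving $v$, it may raise some widths. It then reports the least $j$ with $A_j^Tv<\gamma-\tau_j\sigma_j$, or accepts $v$ if there is none.

- *Windows.* For each possible width $\tau$, the rounds of a phase are cut into $B\tau$ consecutive *$\tau$-windows* of $\tau_{\max}/\tau$ rounds each.

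**Algorithm 1: Test$(\gamma,\epsilon)$**

1. Draw $J$. Set $S=J$, $y=0$, and $\sigma_j=1$ for all $j$.
2. Run $\lceil\log_2(4/\epsilon)\rceil$ phases. A phase starts with a new tracker and weights $\nu_j^\tau=1$. Each of its $R$ rounds has three steps.
   - (a) For each $\tau$-window that begins, its *members* are the columns with $\tau_j=\tau$ at this moment. If there are any, draw $q$ of them independently, with probabilities proportional to $\nu_j^\tau$, and add them to $S$.
   - (b) Solve the master problem. If it returns $x$, output $x$ and stop. Otherwise give $v$ to the tracker. If a column is reported, add it to $S$ and repeat (b).
   - (c) For each $\tau$-window that ends, let $\tilde v$ be the mean of its accepted points. Double $\nu_j^\tau$ for each member with $A_j^T\tilde v<\gamma-\epsilon/8$.

   At the end of the phase, let $\bar v$ be the mean of the accepted points. Set $y\leftarrow(y+\bar v)/2$ and $\sigma_j\leftarrow(\sigma_j+r_j(\bar v))/2$.
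3. Output $y$.

The phases maintain the invariant
$$\epsilon/2\le\sigma_j\le3/2\ \text{ for all } j,\qquad \mathbb E_JU_j(v)\le4\ \text{ for all } v\in K(S). \tag{4}$$
Let $v_1,v_2,\dots$ be all the points given to the tracker in one phase. Define the *clock* $c_t=2\Lambda(\omega(v_t)+t\delta)$.

**Lemma 1.** *Suppose that (4) holds when a phase starts.*

*(a) The phase has fewer than $t_{\max}$ points, and $\mathcal D_{v_{t'}}(v_t-v_{t'})\le c_t-c_{t'}\le4\Lambda^2$ for $t'<t$.*

*(b) If $v'\in K(S)$ at the time $v_t$ is computed, then $\mathbb E_J[r_j(v')/r_j(v_t)]\le2$.*

**Lemma 2.** *With a correct tracker, w.h.p. every phase satisfies (4) and the output satisfies (3). Steps (a) and (c) of a phase cost $\tilde O(N\,\mathbb E_w\tau_j)+sP$ a.o., where $\tau_j$ are the final widths of the phase.*

## 5. Linear Feasibility Problems

It remains to build a cheap tracker with small widths. We fix a phase satisfying (4) and set
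$$T=\epsilon^{-3/8},\qquad\eta=T^{-1},\qquad\lambda=T^{1/3},\qquad d=T^{7/3}.$$

### 5.1. A Dictionary for the Next Moves

Split the points into *epochs*. The first point of an epoch is its *anchor*. A point starts a new epoch if its clock exceeds that of the current anchor by more than $\eta$. By Lemma 1 there are $E\le1+4\Lambda^2T$ epochs. In an epoch with anchor $v$, all points lie in $v+Q$, where
$$Q=\{h:\mathcal D_v(h)\le\eta\}.$$

Throughout the phase we keep nondecreasing numbers $u_l$ for $l\in J$, and two matrices $G,G'$ to which columns are appended. Initially $u_l=0$ and both matrices are empty. Each epoch begins by setting $u_l\leftarrow\max\{u_l,U_l(v)\}>0$. Define
$$H=I+\mathbb E_J\frac{b_lb_l^T}{u_l},\qquad p_l=\frac{\eta}{u_l}H^{-1}b_l,\qquad M_0=\frac\eta dW^{-1},$$
$$M=M_0+\eta H^{-1}+GG^T,\qquad Z=M^{-1}-(M+\eta I)^{-1},\qquad M'=M_0+G'G'^T.$$
We then apply the first of the following rules that makes a change, and repeat until none does.

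1. If some $l$ has $\|p_l\|_Z>\lambda$, double that $u_l$.
2. For each $l$, maximize $p_l^TZg$ over $g\in Q$ to additive error $1$. If a value of at least $1$ is found, append one such $g$ to $G$.
3. Maximize $g^TM'^{-1}g$ subject to $g^THg=\eta$, to within a factor $2$. If the value found is at least $3$, append $g$ to $G'$.

We want an ellipsoid that contains $Q$, but testing this directly means maximizing a quadratic form over $Q$. Rule 2 replaces that task by $q$ linear maximizations, and Rule 1 bounds the resulting loss. Put $\bar M=M_0+G'G'^T+GG^T$.

**Lemma 3.** *(a) Over the whole phase, Rule 1 applies $\tilde O(q)$ times, $G$ receives at most $4T^3$ columns, and $G'$ receives at most $2d$ columns. All these columns lie in $\mathcal B_m$.*

*(b) $\mathbb E_J\|G'^Tb_j\|=\tilde O(T)$.*

*(c) If $t'<t$ belong to one epoch, then $\|v_t-v_{t'}\|^2_{\bar M^{-1}}\le48^2(c_t-c_{t'})/\eta$, for the matrix $\bar M$ of that epoch.*

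### 5.2. Connections between the Sample and the Full Data

In an epoch with anchor $v$, let $\theta_j=T+|U_j(v)|$ for every column $j$.

**Lemma 4.** *W.h.p. over $J$, the following statements hold in every phase.*

*(a) Every $v\in K(S)$ has $\mathbb E_w|U_j(v)|\le5$. The columns with $A_j^Tv<\gamma-\epsilon/8$ have total $w$-weight at most $\delta$.*

*(b) $\mathbb E_w\|G'^Tb_j\|=\tilde O(T)$.*

*(c) Let $g$ be a column of $G$, and take $\theta_j$ from the epoch in which $g$ was appended. Then*
$$\mathbb E_w|b_j^Tg|\le4T^{-1/2},\qquad\mathbb E_w\min\{1,(b_j^Tg/\theta_j)^2\}\le3T^{-2}.$$

Write $f_j=G^Tb_j$. After updating the dictionary in an epoch, we use Fact 2 to overestimate $\|G'^Tb_j\|$ and $T^{-3/2}\|f_j\|_1$ to within a factor $2$, for all $j$. Let $X_j$ be the largest value that these two estimates or $\theta_j$ have taken so far in the phase. The width $\tau_j$ is the least power of two that is at least
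$$\min\{\tau_{\max},\ 1000(1+\log_2t_{\max})X_j\}.$$

Computing all the vectors $f_j$ would be too expensive, so we store sparse substitutes.

**Lemma 5.** *W.h.p., in $\tilde O(NT)+sP$ a.o. per phase, one can maintain random sparse vectors $\tilde f_j$, extended whenever $G$ grows, such that for every fixed $\alpha$,*
$$\mathbb E\tilde f_j=f_j,\qquad\mathbb E|\tilde f_{ji}|=|f_{ji}|,\qquad\operatorname{Var}(\tilde f_j^T\alpha)\le eX_j^2\|\alpha\|^2.$$

### 5.3. The Tracker

At an anchor we compute $A^Tv$ exactly. Let $h$ be the difference of two points of the epoch, and put $\zeta=\bar M^{-1}h$, $h_0=M_0\zeta$, $\alpha'=G'^T\zeta$ and $\alpha=G^T\zeta$. Then
$$h=h_0+G'\alpha'+G\alpha,\qquad\frac d\eta\|h_0\|_W^2+\|\alpha'\|^2+\|\alpha\|^2=\|h\|_{\bar M^{-1}}^2. \tag{5}$$
We estimate $b_j^Th$ for all $j$ at once, as follows.

- The term $b_j^TG'\alpha'$ is dropped.
- For $b_j^Th_0$, scan row $i$ of $A$ with probability $\min\{1,h_{0i}^2/(T\epsilon)^2\}$, independently for each $i$.
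- For $f_j^T\alpha$, draw one uniform $\xi_i\in(0,1)$ per dictionary column. Use the entries with $\sqrt T|\tilde f_{ji}|\alpha_i^2\ge\xi_i$. For each $i$, these form a prefix of the stored entries sorted by magnitude.

Each sampled term is divided by its probability of being sampled. We take the coordinatewise median of $O(\log(N/\epsilon))$ independent estimates, each with its own copy of the $\tilde f_j$. The result is stored as a sparse vector.

Number the points of the epoch $0,1,2,\dots$, and let $t^-$ be $t$ with its lowest nonzero binary digit cleared. At point $t$ we estimate the increment $h=v_t-v_{t^-}$. Adding the estimates along the chain $t,t^-,\dots,0$ to the anchor values gives estimates $\hat z_j$ of $(A_j^Tv_t-\gamma)/\sigma_j$. A column is *flagged* if $\tau_j<\tau_{\max}$ and $\hat z_j<-\tau_j/2$. The tracker evaluates all flagged columns exactly and answers from those values.

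**Lemma 6.** *With probability at least $3/4$, in all phases the tracker is correct, has $\mathbb E_w\tau_j=\tilde O(T)$, and uses $\tilde O(NT)+sP$ a.o.*

### 5.4. Convergence Analysis

Let
$$\mathcal C(\epsilon)=N\epsilon^{-3/8}\log^{O(1)}(N/\epsilon)+s\,(\epsilon^{-1}\log N)^{O(1)},$$
where all implied constants are absolute.

**Theorem 1.** *Problem (3) has a Las Vegas algorithm with expected cost $O(\mathcal C(\epsilon))$.*

The full algorithm, *Tracked Sampling for Feasibility Problems* (TSFP), starts from $y=0$ and any $x\in\Delta_n$. While $\underline\phi(y)\le0$ and $\epsilon_{\rm sad}(x,y)>\epsilon$, it solves (3) with threshold $(\|Ax\|+\underline\phi(y))/2$ and accuracy $\epsilon_{\rm sad}(x,y)/4$. The answer replaces $x$ or $y$. The margin need not be known.

**Theorem 2.** *(a) If $\rho(A)>0$, then TSFP with any tolerance $0\le\epsilon<\rho(A)$ returns a solution of LDFP in $O(\mathcal C(\rho(A)))$ expected a.o.*

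*(b) If $\rho(A)\le0$ and $\epsilon\in(0,1)$, then TSFP returns an $\epsilon$-solution of LAP in $O(\mathcal C(\epsilon))$ expected a.o.*

*(c) For every $A$ and $\epsilon\in(0,1)$, TSFP without the loop condition $\underline\phi(y)\le0$ returns a pair with $\epsilon_{\rm sad}(x,y)\le\epsilon$ in $O(\mathcal C(\epsilon))$ expected a.o.*

## 6. Conclusions

On large data sets of arbitrary sparsity, a classifier can be found for the cost of $\tilde O(\rho(A)^{-3/8})$ perceptron iterations, and an infeasibility certificate for the cost of $\tilde O(\epsilon^{-3/8})$. The contribution is theoretical, and we report no experiments. It remains open whether the additive term can be made small, and whether the leading term can be reduced to $\tilde O(N)$.

# Appendix

## 7. Proofs Omitted from the Main Text

### Proof of Lemma 1

(a) For $j\in J$ and $v\in K(S)$ we have $r_j(v)\in[\epsilon,3/2]$. By (4), the values of $\omega$ on $K(S)$ differ by at most $\frac12+\ln\frac3{2\epsilon}+\frac14\le\Lambda$. Hence the clock advances by at most $2\Lambda(\Lambda+1)\le4\Lambda^2$ over the first $t_{\max}$ points.

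The function $U_j\ln r_j$ differs from $U_j\ln U_j$ by an affine function. The Bregman divergence of $U\ln U$ from $U$ to $U+z$ is at least $z^2/(2\max\{U,U+z\})\ge\chi_U(z)/2$. The term $-\ln r_j$ is convex. Thus, for $v,v'\in K(S)$,
$$\omega(v')-\omega(v)-\nabla\omega(v)^T(v'-v)\ge\mathcal D_v(v'-v)/(2\Lambda).$$
The sets $K(S)$ are nested, so we may take $v=v_{t'}$ and $v'=v_t$. The condition in the master problem then gives $\mathcal D_{v_{t'}}(v_t-v_{t'})\le c_t-c_{t'}$.

A reported column is violated by more than $\sigma_j\ge\epsilon/2$, and the next point satisfies it. So the clock advances by at least $\epsilon^2/4$ after a report. If there were $t_{\max}$ points, the first $t_{\max}-1$ would consist of at most $R$ accepted points and at most $16\Lambda^2/\epsilon^2$ rejected ones. This contradicts the definition of $t_{\max}$.

(b) With $v=v_t$, the condition in the master problem reads
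$$\mathbb E_J\frac{r_j(v')}{r_j(v)}\le1+\delta+v^T(v'-v)+\Lambda^{-1}\mathbb E_J\big[(1+\ln r_j(v))(U_j(v')-U_j(v))\big].$$
Here $v^T(v'-v)\le\|v\|-\|v\|^2\le1/4$. By (4), the last term is at most $8(1+\ln\frac1\epsilon)/\Lambda=1/4$. Finally, $\delta\le1/2$. ∎

### Proof of Lemma 2

The invariant holds initially, since $\sigma_j=1$ and $r_j\le3/2$. Consider a completed phase that starts with (4).

The mean $\tilde v$ of a window satisfies every constraint sampled at the start of that window. By the choice of $q$ in Section 8, w.h.p. the members that are doubled carry at most a fraction $\delta\le1/R$ of the members' weight. Hence $\sum_j\nu_j^\tau\le n(1+1/R)^R\le en$. Each $\nu_j^\tau$ is therefore doubled at most $\log_2(en)$ times.

Fix $j$ and $\tau$. The rounds whose point is accepted while $\tau_j=\tau$ form an interval. Consider the $\tau$-windows that meet this interval. Apart from the first and the last, they lie inside it and have $j$ as a member. So all but at most $2+\log_2(en)$ of them lie inside the interval and have $A_j^T\tilde v-\gamma\ge-\epsilon/8$. Each exceptional window contains at most $\tau_{\max}/\tau$ rounds of the interval, and in these rounds $A_j^Tv-\gamma\ge-\tau\sigma_j$. Summing over $\tau$ and dividing by $R$ gives
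$$A_j^T\bar v-\gamma\ge-\frac\epsilon8-\frac{(2+\log_2(en))(1+\log_2\tau_{\max})}{B}\,\sigma_j\ge-\sigma_j.$$

The new tolerance $\sigma_j^+=(\sigma_j+r_j(\bar v))/2$ therefore lies in $[\epsilon/2,3/2]$. Also $\sigma_j^+\ge r_j(\bar v)/2$. Convexity of $1/r$ and Lemma 1(b) give $\mathbb E_J[r_j(v')/\sigma_j^+]\le4$ for all $v'\in K(S)$. This proves (4) for the next phase.

By induction, after $k$ phases,
$$\sigma_j=A_j^Ty+2^{-k}-(1-2^{-k})(\gamma-\epsilon). \tag{6}$$
At the end $2^{-k}\le\epsilon/4$ and $\sigma_j\ge\epsilon/2$, so $A_j^Ty\ge\gamma-\epsilon$. Clearly $y\in\mathcal B_m$.

Column $j$ is a member of at most $\sum_{\tau\le\tau_j}B\tau\le2B\tau_j$ windows. It costs $\tilde O(Nw_j)$ a.o. in each, which gives the stated bound. ∎

### Proof of Lemma 3

For $Y\succeq M_0$ let
$$\Phi(Y)=\ln\det(I+\eta Y^{-1}).$$
This potential is nonincreasing in the semidefinite order, and $0\le\Phi(Y)\le\operatorname{tr}(\eta M_0^{-1})=d$. The matrix determinant lemma gives
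$$\Phi(Y)-\Phi(Y+zz^T)=\ln\frac{1+z^TY^{-1}z}{1+z^T(Y+\eta I)^{-1}z}. \tag{7}$$
If $\|z\|^2\le\eta$, the denominator is at most $2$. For $Y=M$, the decrease is then at least $\ln(1+\|z\|_Z^2/2)$. Both $M$ and $M'$ only increase during the phase, including when an epoch raises the $u_l$.

(a) *Rule 1.* Doubling $u_l$ subtracts $b_lb_l^T/(2qu_l)$ from $H$. By the Sherman–Morrison formula, $\eta H^{-1}$ increases by at least $zz^T$, where $z=\sqrt{u_l/(2q\eta)}\,p_l$. Since $H\succeq b_lb_l^T/(qu_l)$, we have $\|z\|_H^2\le\eta/2$. Therefore $\|z\|^2\le\eta$. Since $Z\preceq M^{-1}\preceq H/\eta$, we also have $\|z\|_Z^2\le1/2$.

By (7), $\Phi(M)$ decreases by at least $\|z\|_Z^2/4\ge\lambda^2u_l/(8q\eta)$, while $\mathbb E_Ju_l$ increases by $u_l/q$. Thus all doublings together add at most $8\eta d/\lambda^2=8T^{2/3}$ to $\mathbb E_Ju_l$. In particular, a number being doubled lies in $[\epsilon/2,8qT^{2/3}]$, so there are $\tilde O(q)$ doublings.

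*Rule 2.* Here $\|p_l\|_Z\le\lambda$ and $p_l^TZg\ge1$, so $\|g\|_Z\ge1/\lambda$. Also $\|g\|^2\le\eta$. The potential $\Phi(M)$ decreases by at least $1/(4\lambda^2)$. This happens at most $4\lambda^2d=4T^3$ times.

*Rule 3.* Here $\|g\|^2\le\|g\|_H^2=\eta$. By (7), $\Phi(M')$ decreases by at least $\ln(4/2)$. This happens at most $d/\ln2\le2d$ times.

(b) Suppose $v\in K(S)$ and $\mathcal D_v(h)\le\beta$. Put $a=\mathbb E_J|b_j^Th|$. Cauchy–Schwarz and (4) give $a^2\le\beta(4+a)$, and hence
$$\mathbb E_J|b_j^Th|\le\beta+2\sqrt\beta. \tag{8}$$
Apply this to consecutive anchors, whose clock differences sum to at most $4\Lambda^2$. We obtain
$$\mathbb E_J\max_{\text{anchors }v}U_l(v)\le4+4\Lambda^2+4\Lambda\sqrt E=\tilde O(\sqrt T).$$
The raises of $u_l$ at the starts of epochs sum to at most $\max_vU_l(v)$. Together with the doublings, this shows that the final values satisfy $\mathbb E_Ju_l=\tilde O(T^{2/3})$.

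Every column $g$ of $G'$ has $\mathbb E_J[(b_l^Tg)^2/u_l]\le\eta$ for these final values. By Cauchy–Schwarz,
$$\mathbb E_J\|G'^Tb_l\|\le\sqrt{2d\eta\,\mathbb E_Ju_l}=\tilde O(T).$$

(c) Let $v$ be the anchor. We first bound $\|h\|_{\bar M^{-1}}$ for $h\in Q$. Put $z_l=b_l^Th$, and call $l$ *large* if $|z_l|>U_l(v)$ and *small* otherwise. The identity $h=H^{-1}Hh$ gives
$$h=h'+\sum_{l\text{ large}}\frac{z_l}{q\eta}\,p_l,\qquad h'=H^{-1}\Big(h+\frac1q\sum_{l\text{ small}}\frac{z_l}{u_l}b_l\Big).$$
For large $l$ we have $|z_l|\le2\chi_{U_l(v)}(z_l)$. So the coefficients of the $p_l$ have absolute sum at most $2$. For small $l$ we have $z_l^2/u_l\le2\chi_{U_l(v)}(z_l)$. Cauchy–Schwarz then gives
$$\|h'\|_H^2=h'^Th+\frac1q\sum_{l\text{ small}}\frac{z_l\,b_l^Th'}{u_l}\le\sqrt{2\eta}\,\|h'\|_H,$$
and so $\|h'\|_Z^2\le\|h'\|_H^2/\eta\le2$.

Rule 2 makes no further change and $Q$ is symmetric, so $|p_l^TZh|\le2$ for all $l$. It follows that $\|h\|_Z^2\le\sqrt2\|h\|_Z+4$, that is, $\|h\|_Z^2\le8$. Hence $\|h\|_{M^{-1}}^2\le8+\|h\|^2/\eta\le9$.

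Rule 3 makes no further change, so $\eta M'^{-1}\preceq6H$, or equivalently $\eta H^{-1}\preceq6M'$. Thus $M\preceq7\bar M$, and
$$\|h\|_{\bar M^{-1}}^2\le63\qquad\text{for all } h\in Q. \tag{9}$$

To pass to short increments we use the inequality
$$\chi_U(z)\le2\chi_{U'}(z)+4\chi_U(U'-U)\qquad(U,U'>0). \tag{10}$$
If $U'\le2U$, the first term on the right suffices. If $U'>2U$, then $\chi_U(z)\le|z|\le U'+\chi_{U'}(z)$, while $\chi_U(U'-U)=(U'-U)^2/U'\ge U'/4$.

Now let $h=v_t-v_{t'}\ne0$, and put $\beta=c_t-c_{t'}\in(0,\eta]$ and $\kappa=\sqrt{\eta/\beta}\ge1$. Lemma 1 gives $\mathcal D_{v_{t'}}(\kappa h)\le\kappa^2\beta=\eta$ and $\mathcal D_v(v_{t'}-v)\le\eta$. By (10), $\mathcal D_v(\kappa h)\le6\eta$. Convexity gives $\kappa h/6\in Q$. Now (9) yields $\|h\|^2_{\bar M^{-1}}\le36\cdot63\,\beta/\eta\le48^2\beta/\eta$. ∎

### Proof of Lemma 4

By the choice of $q$ in Section 8, each mean under $w$ exceeds the corresponding mean over $J$ by at most $\delta\le T^{-2}$. Part (a) then follows from (4) and $J\subseteq S$. Part (b) follows from Lemma 3(b).

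For (c), we have $g\in Q$, so (8) gives $\mathbb E_J|b_j^Tg|\le3T^{-1/2}$. Moreover,
$$\min\{1,z^2/(T+U)^2\}\le2\chi_U(z)/T.$$
Indeed, the left side is at most $z^2/(TU)$ when $|z|\le U$, and at most $|z|/T$ otherwise. The second mean in (c), taken over $J$, is therefore at most $2\eta/T=2T^{-2}$. ∎

### Proof of Lemma 5

Place the columns appended to $G$ in one epoch at the leaves of a binary tree of depth at most $\ell=\lceil\log_2(4T^3)\rceil$. For a node $V$, let $f_{jV}$ be the restriction of $f_j$ to the leaves below $V$. Store fresh Gaussian combinations of the dictionary columns below each node. By Fact 2, w.h.p. we can evaluate, for any $j$ and $V$, a number
$$n_{jV}\in\big[\|f_{jV}\|^2,\ (1+1/\ell)\|f_{jV}\|^2\big]$$
in $\tilde O(Nw_j)$ a.o. We condition on these sketches. The expectations in the lemma refer only to the random descents defined below.

Fix $j$. Starting at the root, expand every visited internal node with $n_{jV}>\theta_j^2$ by visiting its children. The visited nodes that are not expanded partition the leaves. An expanded node has $\sum_{i\in V}\min\{1,f_{ji}^2/\theta_j^2\}\ge1/2$. Counting level by level, the number of visited nodes is
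$$O\Big(1+\ell\sum_i\min\{1,f_{ji}^2/\theta_j^2\}\Big).$$

From each node $V$ of the partition with $n_{jV}>0$, descend independently to one leaf. At each step choose a child with probability proportional to its estimate. If leaf $i$ is reached, and $\pi_i$ is the probability of reaching it, compute $f_{ji}$ exactly and set $\tilde f_{ji}=f_{ji}/\pi_i$. Set the other entries below $V$ to zero. Both expectation identities follow.

If $V$ is a leaf, its entry is exact. Otherwise,
$$\pi_i\ge(1+1/\ell)^{-\ell}\frac{f_{ji}^2}{\|f_{jV}\|^2}\ge\frac{f_{ji}^2}{e\theta_j^2}.$$
So $V$ contributes at most $e\theta_j^2\|\alpha_V\|^2\le eX_j^2\|\alpha_V\|^2$ to the variance. Variances add over nodes and epochs.

By Lemmas 3(a) and 4(c), the total cost is $\tilde O(N(E+T^3\cdot T^{-2}))+sP=\tilde O(NT)+sP$. ∎

### Proof of Lemma 6

The vectors $\tilde f_j$ are reused, so we must rule out dependence between them and later queries. Call the descents of Lemma 5 and the sampling of Section 5.3 *private*. Call all other randomness *public*.

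Consider an ideal run in which the tracker's answers are computed exactly from their definition in Section 4. Its points, dictionaries and widths depend only on public randomness. Fix that randomness so that the preceding lemmas and all norm estimates hold. We analyze the private estimates along this fixed run.

*Widths.* At the end of a phase,
$$X_j\le T+\sum_{\text{anchors }v}|U_j(v)|+2\|G'^Tb_j\|+2T^{-3/2}\|f_j\|_1.$$
Lemmas 3(a) and 4(c) give $\mathbb E_w\|f_j\|_1\le16T^{5/2}$. With Lemma 4(a,b) and $E=\tilde O(T)$, this yields $\mathbb E_w\tau_j=\tilde O(T)$.

*Accuracy.* Let $h$ be an increment and $\mu=\|h\|_{\bar M^{-1}}$. Lemma 3(c) gives $\mu\le48$. By (5), the dropped term has magnitude at most $48X_j$.

The estimate of $b_j^Th_0$ is unbiased. Its variance is at most $\|b_j\|^2(T\epsilon)^2\le4T^2\le4X_j^2$.

Given $\tilde f_j$, the estimate of $\tilde f_j^T\alpha$ is unbiased, with variance at most $\|\tilde f_j\|_1/\sqrt T$. The expectation of this bound is $\|f_j\|_1/\sqrt T\le TX_j\le X_j^2$. By Lemma 5, the total variance is at most $(5+48^2e)X_j^2\le(80X_j)^2$.

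Chebyshev's inequality shows that one estimate has error at most $250X_j$ with probability at least $3/4$. W.h.p. the medians achieve this for all columns and all increments. A chain has at most $1+\log_2t_{\max}$ increments. So $\hat z_j$ has error at most $\tau_j/4$ whenever $\tau_j<\tau_{\max}$.

A column of width $\tau_{\max}$ never needs to be reported, since $\tau_{\max}\sigma_j\ge2$. Every other column with $A_j^Tv<\gamma-\tau_j\sigma_j$ is flagged. By induction over the queries, the real run coincides with the ideal run.

*Cost.* A flagged column has $A_j^Tv<\gamma-\tau_j\sigma_j/4\le\gamma-\epsilon/8$. By Lemma 4(a), exact evaluation of the flagged columns costs $\tilde O(N\delta)$ per point, hence $\tilde O(N)$ per phase.

For one estimate of an increment, (5) bounds the expected number of scanned entries of $A$ by
$$\frac{N\|h_0\|_W^2}{(T\epsilon)^2}\le\frac{N\eta\mu^2}{dT^2\epsilon^2}=\frac{N\mu^2}{T^{16/3}\epsilon^2}=N\mu^2.$$
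Since $Nw_j\ge1$, Lemma 4(c) bounds the expected number of scanned entries of the $\tilde f_j$ by
$$\sqrt T\sum_i\alpha_i^2\sum_j|f_{ji}|\le4N\mu^2.$$

The intervals $(t^-,t]$ of a given length are disjoint. By Lemma 3(c), the values $\mu^2$ therefore sum to $O(\log t_{\max})$ over an epoch. Each increment belongs to the chains of a consecutive range of points. Its estimate is thus added to $\hat z$ once and removed at most once, and the flags are updated at the same time.

The expected cost of sampling is consequently $\tilde O(N)+sP$ per epoch. The anchor values and widths cost the same. Summing over the $\tilde O(T)$ epochs of all phases, adding the cost of Lemma 5, and applying Markov's inequality completes the proof. ∎

### Proof of Theorem 1

By Lemmas 2 and 6 and Section 8, with probability at least $1/2$ Algorithm 1 solves (3) within $\tilde O(NT)+sP$ a.o. Abort a run that exceeds this budget or meets an undefined operation. Check any output against (3), which takes $O(N)$ a.o. Restart with fresh randomness until a check succeeds. The expected number of runs is at most $2$. ∎

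### Proof of Theorem 2

Throughout TSFP we have $0\le\underline\phi(y)\le\|Ax\|\le1$. So every threshold lies in $[0,1]$ and every accuracy is at most $1/4$. Either answer in (3) reduces $\epsilon_{\rm sad}$ to at most $3/4$ of its previous value.

In (a), as long as $\underline\phi(y)\le0$ we have $\epsilon_{\rm sad}\ge\|Ax\|\ge\rho(A)>\epsilon$. Hence the algorithm stops with $A^Ty>0$ after $O(\log(2/\rho(A)))$ calls. Each call has accuracy parameter at least $\rho(A)/4$.

In (b) and (c) there are $O(\log(2/\epsilon))$ calls, each with accuracy parameter at least $\epsilon/4$. In (b), $\underline\phi(y)\le0$ always holds, so the algorithm stops with $\|Ax\|\le\epsilon_{\rm sad}\le\epsilon$. Theorem 1 gives the cost in all three cases. ∎

## 8. Setup for the Samples and the Small Subproblems

**Sample size.** By (4) and (6), in each phase $\sigma_j=\max\{\epsilon/2,A_j^Ty+a\}$, where $y\in\mathcal B_m$ and the constant $a$ is determined by the phase number, $\gamma$ and $\epsilon$. Consider the functions
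$$\frac{|r_j(v)|}{\sigma_j},\qquad\frac{|A_j^Tg|}{\sigma_j},\qquad\frac{\|G'^TA_j\|}{\sigma_j},\qquad\min\Big\{1,\frac{(A_j^Tg)^2}{(T\sigma_j+|r_j(v)|)^2}\Big\}.$$
Consider also the ramp that equals $1$ for $A_j^Tv\le\gamma-\epsilon/8$, equals $0$ for $A_j^Tv\ge\gamma$, and is linear in between.

After padding $G'$ with zero columns, each of these is a fixed function of $O(d)$ inner products of $A_j$ with vectors in $\mathcal B_m$. Its range and Lipschitz constant are polynomial in $1/\epsilon$. Fact 1 is uniform over these vectors, so they may depend on the sample. Since $\delta$ does not depend on $q$, some $q=P$ makes all the errors at most $\delta$ w.h.p. The same $q$ works for the ramp in each window, conditionally on the history before that window.

**Linear algebra.** Lemma 1 gives $|S|\le P$. Let $\mathcal I$ consist of the features that occur in $S$ and the at most $d$ features with $W_{ii}>1/d$. Then $|\mathcal I|\le sP$.

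The matrices $H,M,M',\bar M$ are block diagonal with respect to $\mathcal I$ and its complement. On the complement they are diagonal, and $\eta H^{-1}=\eta I\preceq M_0$. Hence Rule 3 need only search on $\mathcal I$, and all iterates and dictionary columns are supported there. We store such vectors in search trees, so an inner product with $A_j$ costs $\tilde O(\mathrm{nnz}(A_j))$.

On $\mathcal I$, each of these matrices is diagonal plus a term of rank at most $P$. Products and linear solves therefore cost $sP$ a.o., by the Woodbury identity. For Rule 3, a Cholesky factorization on the span of the sampled columns gives $H^{-1}=LL^T$. Then $O(\log(N/\epsilon))$ power iterations on $L^TM'^{-1}L$, from a Gaussian start, give the required factor $2$ w.h.p.

**Rule 2.** Projecting $g$ onto the span of $Zp_l$ and the sampled columns preserves the objective and does not increase $\mathcal D_v(g)$. This span has dimension at most $q+1$. The convex set $Q$ lies in the unit ball and contains a ball of radius $1/P$ about the origin. Also $\|Zp_l\|\le\lambda\sqrt{d/\eta}$. The ellipsoid method therefore solves the problem in $P$ a.o., after an orthonormal basis has been computed in $sP$ a.o.

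**Master problem.** First minimize $\|Ax\|$ over distributions supported on $S$, to additive error $\epsilon/2$. If the value found is at most $\gamma+\epsilon$, return $x$.

Otherwise, by the minimax theorem, some unit vector $v^*$ in the span of these columns has $A_j^Tv^*\ge\gamma+\epsilon/2$ for all $j\in S$. Then $K(S)$ contains the ball of radius $\epsilon/4$ about $(1-\epsilon/4)v^*$. On $K(S)$, the Hessian of $\omega$ has norm at most $\mathcal L=O(\epsilon^{-2})$, where we take $\mathcal L\ge1$.

Projection onto the span maps $K(S)$ into itself and does not increase $\omega$. So the ellipsoid method in that span finds $v\in K(S)$ within $\delta^2/(8\mathcal L)$ of the minimum. If some $v'\in K(S)$ had $\nabla\omega(v)^T(v'-v)<-\delta$, then moving a fraction $\delta/(4\mathcal L)$ of the way to $v'$ would lower $\omega$ by more than $\delta^2/(8\mathcal L)$. Hence $v$ meets the required condition.

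Algorithm 1 performs $P$ computations of these kinds, for a total of $sP$ a.o.
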